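# Confidence regions of a designated solution of stochastic variational inequalities: the optimal dimension-free radius

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a stochastic variational inequality has many solutions, an error bound gives a confidence ball containing *some* solution, which may change with the sample. We ask how large the ball must be to contain a solution designated before sampling. We consider monotone $L$-Lipschitz problems with a global error bound of known modulus $c$, variance at most $\sigma^2$, and a solution of norm at most $D$. For the limit of the proximal point iteration, we construct non-asymptotic $(1-\alpha)$ confidence balls in every dimension. For large sample size $N$ their radius has order $c\sigma\log N\sqrt{\log(1/\alpha)/N}$. If $cL$ exceeds an absolute constant and $\alpha\le 1/4$, no rule that designates a solution from the expected mapping and the feasible set achieves a smaller order uniformly in the dimension. This lower bound holds already for affine problems on polytopes with one Gaussian random variable.

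**KEYWORDS** Stochastic variational inequalities; non-asymptotic confidence regions; error bound; selection rule; Markov type

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C33; 90C15; 62C20

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be closed and convex, and let $\xi$ be a random vector with distribution $P$. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ such that

$$(y-x)^Tf(x)\ge0\quad\forall\,y\in\mathcal C,\qquad f(x):=\mathbb E_P[F(x,\xi)];\tag{1}$$

see [1,2]. We write $S=S(f,\mathcal C)$ for its solution set. The distribution is known only through an iid sample $\xi_1,\dots,\xi_N$. The sample average approximation (SAA) replaces $f$ by $f_N:=\frac1N\sum_jF(\cdot,\xi_j)$.

Confidence regions for a locally unique solution have been obtained from the normal map [3,4] and from stochastic approximation [5]. Liu and Zhang [6] removed the uniqueness assumption by means of error bounds. They build balls $\widehat{\mathcal R}$ with radius of order $N^{-1/2}$ such that

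$$\mathrm{Prob}\{\widehat{\mathcal R}\text{ contains some point of }S\}\ge1-\alpha.\tag{2}$$

This leaves open *which* solution is covered. Two independent samples may give two small balls that are both correct and far apart. A confidence region in the classical sense instead satisfies

$$\mathrm{Prob}\{s(f,\mathcal C)\in\widehat{\mathcal R}\}\ge1-\alpha,\tag{3}$$

where $s(f,\mathcal C)\in S$ is determined by the problem. We ask what it costs to pass from (2) to (3) when the rule $s$ may be chosen freely.

We work with monotone $L$-Lipschitz problems that have a global error bound with modulus $c$, variance at most $\sigma^2$, and a solution of norm at most $D$ (Assumption 2.1). The answer comes in three steps.

**Step 1.** The usual choice, the least-norm solution, forces a worst-case radius of order at least $N^{-1/4}$, even in the plane. Without monotonicity, no rule has uniformly shrinking confidence regions.

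**Step 2.** The limit of the proximal point iteration moves by $O(\varepsilon\log(1/\varepsilon))$ when $f$ is perturbed by $\varepsilon$ within the class. It has confidence balls with radius of order $\log N/\sqrt N$ in every dimension.

**Step 3.** If $cL\ge768$, then *every* rule moves by order at least $\varepsilon\log(1/\varepsilon)$ on some pair of high-dimensional affine problems. This is the main part of the paper.

For fixed $\alpha\le1/4$, $cL\ge768$ and large $N$, the radii that are valid in all dimensions therefore compare as follows:

$$\begin{array}{ll}\text{some solution, as in (2):}&O\big(c\sigma/\sqrt N\big),\\[2pt] \text{the best designated solution, as in (3):}&\Theta\big(c\sigma\log N/\sqrt N\big).\end{array}\tag{4}$$

We are not aware of an earlier treatment of this question, but three lines of work are close to it. Regions covering the whole solution set [7,8] satisfy (3), although they cannot be smaller than $S$. Ahn et al. [9] and Zhang et al. [10] study the deviation between two runs of a first-order method on convex and convex–concave problems. They do not treat error bounds with non-unique solutions. Finally, an error bound makes $S$ Lipschitz in the Hausdorff distance, which suggests selecting the Steiner point of $S$. However, its Lipschitz constant has order $\sqrt n$, and the bounded closed convex subsets of an infinite-dimensional Hilbert space have no uniformly continuous selector [11]. The rule in Step 2 depends on $f$ and not only on $S$.

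Section 2 states the assumptions and carries out Step 1. Sections 3 and 4 contain Steps 2 and 3. Section 5 gives a summary. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal B(x,r)$ is a closed ball, and $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants. We have not tried to optimize constants.

## 2. Preliminaries

### 2.1. Error bound conditions and selection rules

Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$ and $\mathcal N_{\mathcal C}$ the normal cone. The positive constants $c,L,D,\sigma$ below are regarded as known.

**Assumption 2.1:**

(a) $f$ is monotone and $L$-Lipschitz on $\mathcal C$.

(b) $S$ contains a point of norm at most $D$.

(c) $\operatorname{dist}(x,S)\le c\|f(x)+v\|$ for all $x\in\mathcal C$ and $v\in\mathcal N_{\mathcal C}(x)$.

(d) $\mathbb E\|F(x,\xi)-f(x)\|^2\le\sigma^2$ for each $x\in\mathcal C$.

With $z=x+v$, condition (c) is the global normal map error bound

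$$\operatorname{dist}(\Pi_{\mathcal C}(z),S)\le c\|f(\Pi_{\mathcal C}(z))+z-\Pi_{\mathcal C}(z)\|.$$

**Definition 2.1:** A *selection rule* assigns a point $s(f,\mathcal C)\in S(f,\mathcal C)$ to each pair $(f,\mathcal C)$ satisfying (a)–(c), in every dimension. A $(1-\alpha)$ *confidence region for* $s$ is a set computed from $\mathcal C$, $F$ and the sample that satisfies (3) whenever Assumption 2.1 holds. The *optimal radius* $r_N^*$ is the infimum of those $r$ for which some rule has a $(1-\alpha)$ confidence ball of radius $r$.

A rule may depend on $N,\alpha,c,L,D,\sigma$, but it depends on $F$ and $P$ only through $f$. It need not be continuous or computable. We write $s(f)$ when $\mathcal C$ is clear, and $\|f-g\|_{\mathcal C}:=\sup_{x\in\mathcal C}\|f(x)-g(x)\|$.

### 2.2. Two obstructions

Let $0<\alpha\le1/4$, let $z_\alpha$ be the $(1-\alpha)$ quantile of $N(0,1)$, and put

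$$\varepsilon_N:=\sigma z_\alpha/\sqrt N.$$

The following lemma is the standard two-point argument.

**Lemma 2.1:** *Suppose that $\|f-g\|_{\mathcal C}\le\varepsilon_N$. Let $F(x,\xi):=f(x)+\xi(g(x)-f(x))$ and $P_i:=N(i,\sigma^2/\varepsilon_N^2)$ for $i=0,1$. The resulting SVIPs have expected mappings $f$ and $g$ and satisfy* (d). *A region satisfying* (3) *for both contains $s(f)$ and $s(g)$ simultaneously with $P_0$-probability at least $1/4$.*

**Proof:** The first assertion is immediate. The event $\{s(g)\notin\widehat{\mathcal R}\}$ has probability at most $\alpha$ under $P_1$. The two laws of the sample mean are $z_\alpha$ standard deviations apart. By the Neyman–Pearson lemma, this event has probability at most $1/2$ under $P_0$. Both points are thus covered with $P_0$-probability at least $1/2-\alpha$. ■

**Example 2.1 (Least-norm solution):** For $0<\eta\le1$, let

$$\mathcal C=[-\eta,\eta]\times[1-\eta,1+\eta],\qquad a_\pm=(\pm\eta,1),\qquad f_\pm(x)=(a_\pm^Tx-1)a_\pm.$$

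For $x\in\mathcal C$, the point $y=(x_1,1\mp\eta x_1)$ is a solution, and $(f_\pm(x)+v)^T(x-y)\ge\|x-y\|^2$ for $v\in\mathcal N_{\mathcal C}(x)$. Hence (a)–(c) hold with $c=D=1$ and $L=2$.

The least-norm solutions $a_\pm/(1+\eta^2)$ are at least $\eta$ apart. On the other hand, $f_+(x)-f_-(x)=2\eta(x_2-1,x_1)$ has norm at most $3\eta^2$. For large $N$, take $\eta=\sqrt{\varepsilon_N/3}$. By Lemma 2.1, any confidence region for the least-norm rule has diameter of order at least $N^{-1/4}$ with probability at least $1/4$ on this instance. □

**Example 2.2 (Non-monotone problems):** Identify $\mathcal C=\mathbb R^2$ with $\mathbb C$, and let $f_\omega(z)=(z^2-\omega^2)/(1+|z|)$ for $|\omega|=1$. This mapping is 3-Lipschitz and its solutions are $\pm\omega$. Condition (c) holds with $c=\sqrt2$, because $\max_\pm|z\pm\omega|\ge(1+|z|)/\sqrt2$. Moreover, $\|f_\omega-f_{\omega'}\|_{\mathcal C}\le2|\omega-\omega'|$.

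Move $\omega$ from $1$ to $-1$ in steps of length at most $\min\{1,\varepsilon_N/2\}$. Since $f_1=f_{-1}$, for any rule the sign $s(f_\omega)/\omega$ changes at some step. There the two selected points are at least $1$ apart. By Lemma 2.1, confidence regions cannot shrink uniformly over this family. □

## 3. Proximal approach

Let $J(z)$ be the unique solution of the strongly monotone variational inequality on $\mathcal C$ with mapping $x\mapsto cf(x)+x-z$. Define

$$x^0:=\Pi_{\mathcal C}(0),\qquad x^{k+1}:=J(x^k).\tag{5}$$

This is the proximal point iteration [12]. Its linear convergence under an error bound is known [13,14], and we include the short proof.

**Lemma 3.1:** *Under* (a)–(c), *every $z$ satisfies $\|z-J(z)\|\le\operatorname{dist}(z,S)$ and $\operatorname{dist}(J(z),S)\le\operatorname{dist}(z,S)/\sqrt2$. The sequence* (5) *converges to a point $x^\sharp\in S$, and*

$$\|x^k-x^\sharp\|\le2^{1-k/2}D,\qquad\sum_{k\ge0}\|x^{k+1}-x^k\|^2\le D^2.$$

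**Proof:** We have $(z-J(z))/c\in f(J(z))+\mathcal N_{\mathcal C}(J(z))$. Condition (c) gives $\operatorname{dist}(J(z),S)\le\|z-J(z)\|$, and monotonicity gives

$$\|J(z)-y\|^2+\|z-J(z)\|^2\le\|z-y\|^2\quad\forall\,y\in S.\tag{6}$$

Taking $y=\Pi_S(z)$ proves the first two claims. Since $\operatorname{dist}(x^0,S)\le D$, we obtain $\operatorname{dist}(x^k,S)\le2^{-k/2}D$. By (6), all iterates after $x^k$ stay in $\mathcal B(\Pi_S(x^k),2^{-k/2}D)$. This gives convergence and its rate. The last bound follows by summing (6) with $y=\Pi_S(x^0)$. ■

We call $x^\sharp=x^\sharp(f)$ the *proximal solution*. Its stability follows by adding errors along a nonexpansive iteration, an argument familiar from [10,15].

**Theorem 3.1:** *Let $f$ satisfy* (a)–(c), *let $g$ be continuous and monotone on $\mathcal C$, and let $y^k$ be the iterates* (5) *for $g$. Then*

$$\|y^K-x^K\|\le c\sum_{k=1}^K\|g(x^k)-f(x^k)\|.\tag{7}$$

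*If $g$ also satisfies* (a)–(c), *$0<\varepsilon\le D/c$ and $\|f-g\|_{\mathcal C}\le\varepsilon$, then*

$$\|x^\sharp(f)-x^\sharp(g)\|\le c\varepsilon\Big(2\log_2\frac D{c\varepsilon}+5\Big).\tag{8}$$

**Proof:** Put $d^k:=y^k-x^k$. Adding the variational inequalities for $x^k$ and $y^k$, and then using monotonicity of $g$, gives

$$\|d^k\|^2\le(d^k)^T\big(d^{k-1}-c(g(y^k)-f(x^k))\big)\le(d^k)^T\big(d^{k-1}-c(g(x^k)-f(x^k))\big).$$

This proves (7). For (8), take $K=\lceil2\log_2(D/(c\varepsilon))\rceil$ and apply Lemma 3.1 to both problems. ■

### 3.1. Non-asymptotic confidence regions: sample average approximation

The points $x^k$ in (7) are deterministic. Consequently, neither a uniform law of large numbers nor a second sample is needed.

**Corollary 3.1:** *Suppose that Assumption 2.1 holds and that $F(\cdot,\xi)$ is almost surely continuous and monotone. Let $K=\lceil2\log_2N\rceil$, and let $y^K$ be the iterate* (5) *for $f_N$. Then*

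$$\mathcal B\Big(y^K,\ \frac1{\sqrt\alpha}\Big(\frac{c\sigma K}{\sqrt N}+\frac{2D}N\Big)\Big)$$

*contains $x^\sharp$ with probability at least $1-\alpha$.*

**Proof:** We have $\mathbb E\|f_N(x^k)-f(x^k)\|^2\le\sigma^2/N$. Combine (7), Lemma 3.1, and the inequalities of Minkowski and Markov. ■

### 3.2. Non-asymptotic confidence regions: stochastic approximation

Assumption 2.1 does not make $f_N$ monotone, so in general we approximate $J$ differently. Put $\kappa:=\max\{1,cL\}$ and $\beta:=16\kappa^2$. A *stage* of length $m$ from $z\in\mathcal C$ uses $m$ fresh observations $\xi'_0,\dots,\xi'_{m-1}$ and returns $y_m$, where

$$y_0=z,\qquad y_{j+1}=\Pi_{\mathcal C}\big(y_j-\gamma_j(cF(y_j,\xi'_j)+y_j-z)\big),\qquad\gamma_j=\frac4{j+\beta}.$$

**Lemma 3.2:** *Let Assumption 2.1 hold. Let $z\in\mathcal C$ be square integrable and independent of the fresh observations, and let $\bar z$ be deterministic. Then*

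$$\mathbb E\|y_m-J(\bar z)\|^2\le\Big(1+\frac\beta m\Big)^2\mathbb E\|z-\bar z\|^2+\frac{16c^2\sigma^2}m+\frac{2\beta^2}{m^2}\|\bar z-J(\bar z)\|^2.$$

**Proof:** Put $\bar y=J(\bar z)$, $d_j=y_j-\bar y$, $h_j=f(y_j)-f(\bar y)$ and $\delta^2=\mathbb E\|z-\bar z\|^2$. Write $\gamma=\gamma_j$, so that $\gamma\le1/(4\kappa^2)$. Since $\bar y=\Pi_{\mathcal C}(\bar y-\gamma(cf(\bar y)+\bar y-\bar z))$,

$$\begin{aligned}\mathbb E\|d_{j+1}\|^2&\le\mathbb E\|(1-\gamma)d_j-\gamma ch_j+\gamma(z-\bar z)\|^2+\gamma^2c^2\sigma^2\\&\le(1-\gamma)\,\mathbb E\Big\|d_j-\frac{\gamma c}{1-\gamma}h_j\Big\|^2+\gamma\delta^2+\gamma^2c^2\sigma^2\\&\le(1-\gamma+2\gamma^2\kappa^2)\,\mathbb E\|d_j\|^2+\gamma\delta^2+\gamma^2c^2\sigma^2.\end{aligned}$$

The three lines use (d), convexity of $\|\cdot\|^2$, and (a), respectively. Hence $X_j:=(\mathbb E\|d_j\|^2-\delta^2)_+$ satisfies

$$X_{j+1}\le\Big(1-\frac2{j+\beta}\Big)X_j+\frac{16c^2\sigma^2+2\beta\delta^2}{(j+\beta)^2}.$$

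Multiplying by $(j+\beta)(j+\beta-1)$ and summing gives $m^2X_m\le\beta^2X_0+m(16c^2\sigma^2+2\beta\delta^2)$. It remains to use $X_0\le\delta^2+2\|\bar z-\bar y\|^2$. ■

We raise the confidence level by the majority device of Nemirovski and Yudin [16].

**Theorem 3.2:** *Let Assumption 2.1 hold and $N\ge2$. Put*

$$K=\lceil2\log_2N\rceil,\qquad q=\lceil8\log(1/\alpha)\rceil,\qquad m=\lfloor N/(qK)\rfloor.$$

*Suppose that $m\ge2\beta K$, and let $\delta_N:=7c\sigma\sqrt{K/m}+3\beta D/m$. Perform $q$ independent runs, each consisting of $K$ successive stages of length $m$ starting from $x^0$. Let $\hat x$ be the first output that lies within $4\delta_N$ of more than half of the outputs, or $x^0$ if there is none. Then $\mathcal B(\hat x,6\delta_N)$ is a $(1-\alpha)$ confidence region for $x^\sharp$.*

**Proof:** Let $z^K$ be the output of one run. Apply Lemma 3.2 successively with $\bar z=x^0,\dots,x^{K-1}$. Since $(1+\beta/m)^{2K}\le e$, Lemma 3.1 yields

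$$\mathbb E\|z^K-x^K\|^2\le e\Big(\frac{16Kc^2\sigma^2}m+\frac{2\beta^2D^2}{m^2}\Big).$$

Together with $\|x^K-x^\sharp\|\le2D/N$, this gives $\mathbb E\|z^K-x^\sharp\|^2\le\delta_N^2$.

Each output therefore lies in $\mathcal B(x^\sharp,2\delta_N)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-q/8}\ge1-\alpha$. On that event an admissible output exists. Every admissible output is then within $4\delta_N$ of a point of $\mathcal B(x^\sharp,2\delta_N)$. ■

For requirement (2), the logarithm is unnecessary. The next proposition and Markov's inequality give the first line of (4).

**Proposition 3.1:** *Under Assumption 2.1, for $N\ge17\beta$ there is an estimator $\tilde x$ with*

$$\big(\mathbb E\operatorname{dist}(\tilde x,S)^2\big)^{1/2}\lesssim c\sigma/\sqrt N+\beta D/N.$$

**Proof:** Starting from $x^0$, perform stages of lengths $m_k=\lceil16\beta(5/4)^k\rceil$, $k=0,1,\dots$, as long as the sample allows. Let $\Delta_k$ be the root mean square distance to $S$ after $k$ stages. Apply Lemma 3.2 conditionally on $z$, with $\bar z=z$. With Lemma 3.1 this gives

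$$\Delta_{k+1}\le\Big(\frac1{\sqrt2}+\frac{\sqrt2}{16}\Big)\Delta_k+\frac{4c\sigma}{\sqrt{m_k}}\le\frac45\Delta_k+\frac{c\sigma}{\sqrt\beta}\Big(\frac45\Big)^{k/2}.$$

Thus $\Delta_k\lesssim(4/5)^kD+c\sigma\beta^{-1/2}(4/5)^{k/2}$. At termination, $\beta(5/4)^k\gtrsim N$. ■

## 4. Lower bounds for all selection rules

We now show that no rule improves the order in (8).

**Theorem 4.1:** *Suppose that $cL\ge768$ and $0<\varepsilon\le4^{-140}D/c$. For every selection rule $s$, there are a dimension $n$, a polytope $\mathcal C\subseteq\mathcal B(0,D)\subset\mathbb R^n$, and affine mappings $f,g$ satisfying* (a)–(c) *such that*

$$\|f-g\|_{\mathcal C}\le\varepsilon,\qquad\|s(f)-s(g)\|\gtrsim c\varepsilon\log\frac D{c\varepsilon}.$$

We construct problems $f_u(x)=M_u(x-a_u)$ indexed by the vertices $u$ of a graph of large girth. Between neighbours, $a_u$ moves by about $K$, and this movement is spread over $K$ geometric scales. The mapping detects only the differences between consecutive scales, so it moves by $O(1)$. The girth prevents a rule from smoothing out the movement of $a_u$.

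### 4.1. The matrices

Fix an integer $K\ge140$ and put $R:=K^2$. Define $b,t,\theta\in\mathbb R^{2K+1}$ by

$$b_k=\frac k{\sqrt K},\qquad t_k=2^{K-k}\sqrt K\,R,\qquad\theta_k=\frac{b_k}{t_k}\qquad(1\le k\le K),$$

and by $b_j=t_j=0$ and $\theta_j=1/R$ for $j>K$. Put $\rho_j=(1-\theta_j^2)^{1/2}$, $\Theta=\operatorname{diag}(\theta_j)$ and $\Gamma=\operatorname{diag}(\rho_j)$. The sequence $\theta_j$ is nondecreasing, and

$$\Theta t=b,\qquad\frac K{\sqrt3}\le\|b\|\le K,\qquad\|\Theta\|=\frac1R,\qquad\|(I-\Gamma)z\|\le\frac{\|\Theta z\|}R\quad\forall z.\tag{9}$$

Let $t^{(k)}$ and $b^{(k)}$ denote $t$ and $b$ with their first $k-1$ entries replaced by zero. A matrix $M$ is called monotone if $z^TMz\ge0$ for all $z$.

**Lemma 4.1:** *There are square matrices $A$ and $M(\tau)$, $0\le\tau\le1$, of order $2K+1$ and norm at most $3$, with the following properties.*

(i) *$z^TAz\ge\|z\|^2/2$ for all $z$.*

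(ii) *$M(\tau)$ is monotone and its nonzero singular values are at least $1/4$. The map $\tau\mapsto M(\tau)$ is $8$-Lipschitz, and $M(1)=\operatorname{diag}(1,\dots,1,0)$.*

(iii) *$M(0)b=0$, and $\|(M(0)\Theta-\Theta A)t^{(k)}\|\le4$ for $1\le k\le K$.*

**Proof:** Identify $\mathbb R^K$ with the first $K$ coordinates, and put $\hat b=b/\|b\|$. On $\mathbb R^K$, let $Q=I-\hat b\hat b^T$ and $\Theta_0=\operatorname{diag}(\theta_1,\dots,\theta_K)$. Let $Z$ be the shift given by $Ze_k=e_{k+1}$ for $k<K$ and $Ze_K=0$. Define

$$A=\begin{bmatrix}I-Z/2&R\Theta_0Q&0\\-RQ\Theta_0&I&0\\0&0&1\end{bmatrix},\qquad M(0)=\begin{bmatrix}Q(I-Z)Q&Q&0\\-Q&I&0\\0&0&1\end{bmatrix}.$$

In both matrices the off-diagonal blocks form a skew-symmetric matrix of norm at most $1$. Since $\|Z\|\le1$, the norm bounds, property (i) and monotonicity of $M(0)$ follow. Also $M(0)b=0$.

Let $z=(y,\lambda,\mu)\perp b$ and $M(0)z=(h_1,h_2,\mu)$. Then $h_2=\lambda-y$ and $h_1-Qh_2=Q(I-Z)y+y$. Taking the inner product with $y$ gives $\|y\|\le\|h_1\|+\|h_2\|$, and so $\|\lambda\|\le\|h_1\|+2\|h_2\|$. Hence $\|M(0)z\|\ge\|z\|/3$.

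For $\tau\le1/2$, put $M(\tau)=(1-2\tau)M(0)+2\tau(I-\hat b\hat b^T)$. This matrix annihilates $b$. For $z\perp b$, monotonicity of $M(0)$ gives

$$\|M(\tau)z\|^2\ge\big((1-2\tau)^2/9+4\tau^2\big)\|z\|^2\ge\|z\|^2/10.$$

For $\tau\ge1/2$, put $M(\tau)=I-\zeta\zeta^T$ with $\zeta=\sin(\pi\tau)\hat b-\cos(\pi\tau)e_{2K+1}$. The two pieces agree at $\tau=1/2$ and have Lipschitz constants at most $8$ and $2\pi$. This proves (ii).

Since $(I-Z/2)t^{(k)}=t_ke_k$, we have

$$\Theta At^{(k)}=(b_ke_k,\,-Qb^{(k)},\,0),\qquad M(0)\Theta t^{(k)}=(Q(I-Z)Qb^{(k)},\,-Qb^{(k)},\,0).$$

The increments of $0,b_1,\dots,b_K$ equal $1/\sqrt K$. Therefore $\|(I-Z)b\|=1$ and $\|(I-Z)b^{(k)}-b_ke_k\|\le1$. Moreover, $Qb^{(k)}=b^{(k)}-\eta b$ for some $\eta\in[0,1]$, and $\|(I-Q)b_ke_k\|=b_k^2/\|b\|\le\sqrt3$. The two displayed vectors thus differ by at most $2+\sqrt3<4$. ■

### 4.2. The family of problems

Choose an integer $\ell\ge R^2$ so large that

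$$2^{R+3}\rho_1^{2(\ell-R-1)}\le1.\tag{10}$$

Let $G$ be a finite 3-regular graph of girth greater than $2\ell$. Such graphs exist for every $\ell$ [17, Chapter III]. The paths of length at most $\ell$ from any vertex of $G$ form a tree.

Let $\mathcal E$ be the edge set of $G$, fix a vertex $o_0$, and write $\triangle$ for symmetric difference. Let $\mathcal U$ consist of the sets $u\subseteq\mathcal E$ whose set of odd-degree vertices is $\{o_0\}\triangle\{o(u)\}$ for some vertex $o(u)$. Call $u$ and $u\triangle\{e\}$ *neighbours* if $e$ is incident to $o(u)$. This makes $\mathcal U$ a finite 3-regular graph. For connected $G$ it is the mod 2 homology cover used by Arzhantseva, Guentner and Špakula [18] and by Ostrovskii [19].

For $u\in\mathcal U$, let $\mathcal E(u)$ be the set of last edges of the paths of length at most $R+1$ from $o(u)$. Then $|\mathcal E(u)|\le2^{R+3}$. If $\pi$ is the path ending with $e\in\mathcal E(u)$, put

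$$u^e:=u\triangle\pi,\qquad\tau_{u,e}:=(|\pi|-1)/R.$$

Let $H=(\mathbb R^2)^{\otimes\mathcal E}$. Define $\nu_j(u)\in H$ as the tensor product with factor $(\rho_j,\theta_j)$ at each $e\in u$ and factor $(1,0)$ elsewhere. Then $\nu_j(u)^T\nu_j(w)=\rho_j^{|u\triangle w|}$. For $e\in\mathcal E(u)$, set

$$\iota_j(u,e):=\theta_j^{-1}\big(\nu_j(u^e)-\rho_j\nu_j(u^e\triangle\{e\})\big).$$

Direct computation gives

$$\iota_j(u,e)^T\nu_j(w)=\begin{cases}\theta_j\rho_j^{|w\triangle u^e|},&e\in u\triangle w,\\0,&e\notin u\triangle w.\end{cases}\tag{11}$$

Of two distinct edges in $\mathcal E(u)$, at least one is not on the path to the other. Hence (11) shows that $\nu_j(u)$ and the vectors $\iota_j(u,e)$, $e\in\mathcal E(u)$, are orthonormal. Systems of this kind are classical on trees; see [20].

Let $\mathbb R^n=H^{2K+1}$. For $p\in\mathbb R^{2K+1}$, define

$$V_up:=(p_j\nu_j(u))_j,\qquad W_{u,e}\,p:=(p_j\iota_j(u,e))_j.$$

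For fixed $u$, these maps are isometries with mutually orthogonal ranges. Let $Y$ be the orthogonal projection onto the first $2K$ copies of $H$. It satisfies $YV_u=V_uM(1)$ and $YW_{u,e}=W_{u,e}M(1)$. Define

$$M_u:=Y+V_u(A-M(1))V_u^T+\sum_{e\in\mathcal E(u)}W_{u,e}\big(M(\tau_{u,e})-M(1)\big)W_{u,e}^T.\tag{12}$$

Thus $M_u$ acts as $A$ on the range of $V_u$, as $M(\tau_{u,e})$ on the range of $W_{u,e}$, and as $Y$ on the orthogonal complement of these ranges. It is monotone, its norm is at most $3$, and its nonzero singular values are at least $1/4$.

Finally, choose a polytope $\mathcal P$ with $\mathcal B(0,R)\subseteq\mathcal P\subseteq\mathcal B(0,2R)$, and put

$$a_u:=V_ut,\qquad f_u(x):=M_u(x-a_u),\qquad\mathcal C:=\operatorname{conv}\{a_w:w\in\mathcal U\}+\mathcal P.$$

Since $\|t\|+2R\le4^K$, we have $\mathcal C\subseteq\mathcal B(0,4^K)$.

**Lemma 4.2:** *For $u\in\mathcal U$ and $x\in\mathcal C$,*

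$$\sum_{e\in\mathcal E(u)}\|W_{u,e}^Tx\|^2\le16R^2,\qquad\|x-Yx\|\le2R.$$

**Proof:** The second bound follows from $Ya_w=a_w$. For the first, convexity and the triangle inequality reduce the claim to the bound $4R^2$ at $x=a_w$. By (11), $W_{u,e}^Ta_w$ vanishes unless $e\in u\triangle w$, and its norm is at most $K\rho_1^{|w\triangle u^e|}$.

Suppose that $|u\triangle w|\le\ell$. Then $u\triangle w$ is a forest whose set of odd-degree vertices is $\{o(u)\}\triangle\{o(w)\}$. It is therefore a path from $o(u)$, possibly empty, and it contains at most $R+1$ edges of $\mathcal E(u)$. The sum is at most $(R+1)K^2\le2R^2$.

Otherwise $|w\triangle u^e|\ge\ell-R-1$ for all $e\in\mathcal E(u)$, and (10) bounds the sum by $K^2$. ■

### 4.3. Error bound, perturbation and displacement

We first verify the error bound with a modulus independent of $K$.

**Lemma 4.3:** *Each $(f_u,\mathcal C)$ satisfies* (c) *with modulus $256$, and $S(f_u,\mathcal C)\subseteq\mathcal B(a_u,7R)$.*

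**Proof:** Every point of $\mathcal C\cap(a_u+\ker M_u)$ is a solution. Let $x\in\mathcal C$ and $v\in\mathcal N_{\mathcal C}(x)$, and put $y=x-a_u$ and $r=M_uy+v$. Since $\mathcal B(a_u,R)\subseteq\mathcal C$, we have $v^Ty\ge R\|v\|$. Hence

$$\|r\|\|y\|\ge y^TM_uy+R\|v\|.\tag{13}$$

The bounds of Lemma 4.2 hold for $y$, because $W_{u,e}^Ta_u=0$ and $Ya_u=a_u$. The block structure of $M_u$ and Lemma 4.1 then give

$$y^TM_uy\ge\tfrac12\big(\|y\|^2-16R^2-4R^2\big).$$

If $\|y\|\ge7R$, the right side is at least $\|y\|^2/4$, and so $\|y\|\le4\|r\|$. This proves the error bound in this case and shows that $x$ is not a solution.

If $\|y\|<7R$, then (13) gives $\|v\|\le7\|r\|$, so $\|M_uy\|\le8\|r\|$. Let $y_0$ be the projection of $y$ onto $\ker M_u$. Then $\delta:=\|y-y_0\|\le32\|r\|$. If $\delta=0$, then $x$ is a solution. Otherwise the point

$$x':=a_u+\frac R{R+\delta}\,y_0$$

is a convex combination of $x$ and $a_u+R(y_0-y)/\delta$, both of which lie in $\mathcal C$. So $x'$ is a solution, and $\|x-x'\|\le\delta+\delta\|y_0\|/R\le8\delta\le256\|r\|$. ■

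Next we show that neighbouring problems are uniformly close.

**Lemma 4.4:** *There is an absolute constant $c_1\ge1$ such that $\|f_u-f_{u'}\|_{\mathcal C}\le c_1$ for all neighbours $u,u'$.*

**Proof:** Let $u'=u\triangle\{e_0\}$. Abbreviate $V=V_u$, $W=W_{u,e_0}$, $V'=V_{u'}$ and $W'=W_{u',e_0}$. The definitions give

$$V'=V\Gamma+W\Theta,\qquad W'=V\Theta-W\Gamma.\tag{14}$$

Thus the ranges of $V,W$ and those of $V',W'$ span the same subspace $H_0$. It contains $a_u$ and $a_{u'}$. Both $H_0$ and $H_0^\perp$ are invariant under $M_u$ and $M_{u'}$. Fix $x\in\mathcal C$. We bound the two components of $f_{u'}(x)-f_u(x)$.

*The component in $H_0^\perp$.* Only the terms of (12) with $e\ne e_0$ contribute. Suppose that such a term is nonzero for $u$ or for $u'$. Then one of the two paths ending with $e$ has length at most $R$, so $e\in\mathcal E(u)\cap\mathcal E(u')$. The two paths differ exactly by $e_0$. Hence

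$$u^e=(u')^e,\qquad W_{u,e}=W_{u',e},\qquad|\tau_{u,e}-\tau_{u',e}|=1/R.$$

By Lemmas 4.1(ii) and 4.2, this component has norm at most $(8/R)\cdot4R=32$.

*The component in $H_0$.* Put $p=V^Tx$ and $q=W^Tx$. The components of $f_u(x)$ and $f_{u'}(x)$ are

$$VA(p-t)+WM(0)q\quad\text{and}\quad V'A(\Gamma p+\Theta q-t)+W'M(0)(\Theta p-\Gamma q).$$

By (14) and $M(0)\Theta t=0$, the second minus the first equals $V'h_1+W'h_2$, where

$$\begin{aligned}h_1&=(I-\Gamma)A(p-t)-A(I-\Gamma)p+(A\Theta-\Theta M(0))q,\\h_2&=(M(0)\Theta-\Theta A)(p-t)+(\Gamma M(0)-M(0)\Gamma)q.\end{aligned}$$

The vector $t-V^Ta_w$ has entries $t_k(1-\rho_k^{|u\triangle w|})$. The factors in parentheses lie in $[0,1]$ and are nondecreasing in $k$. This vector therefore belongs to $\operatorname{conv}\{0,t^{(1)},\dots,t^{(K)}\}$, and $t-p$ lies within $2R$ of that convex hull. Lemma 4.1(iii) and (9) yield

$$\|(M(0)\Theta-\Theta A)(p-t)\|\le16,\qquad\|\Theta(p-t)\|\le K+2.$$

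It follows that $\|\Theta p\|\lesssim K$ and $\|\Theta A(p-t)\|\lesssim K$. By the last inequality in (9), the first two terms of $h_1$ have norm $\lesssim K/R\le1$. The two terms containing $q$ have norm $\lesssim1$, since $\|q\|\le4R$, $\|\Theta\|=1/R$ and $\|I-\Gamma\|\le1/R^2$. ■

The last lemma adapts the girth argument of Linial, Magen and Naor [21], which rests on Ball's Markov type inequality [22].

**Lemma 4.5:** *For any choice of points $s_u\in S(f_u,\mathcal C)$, there are neighbours $u,u'$ with $\|s_u-s_{u'}\|\ge K/10$.*

**Proof:** Let $u_0,u_1,\dots$ be the simple random walk on $\mathcal U$ with uniform initial state, and put $T=R^2$. Its transition matrix is symmetric, and $1-\lambda^T\le T(1-\lambda)$ for $\lambda\in[-1,1]$. Expanding each coordinate of $u\mapsto s_u$ in eigenvectors gives

$$\mathbb E\|s_{u_T}-s_{u_0}\|^2\le T\,\mathbb E\|s_{u_1}-s_{u_0}\|^2.\tag{15}$$

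The vertices $o(u_i)$ perform a simple random walk on $G$. Since $T\le\ell$, the number $d:=|u_0\triangle u_T|$ is distributed as the distance travelled in $T$ steps on the 3-regular tree. Each step moves outward with probability at least $2/3$, so $\mathbb Ed\ge T/3$.

As $d\theta_k^2\le1$, we have $1-\rho_k^d\ge1-e^{-d\theta_k^2/2}\ge d\theta_k^2/4$. Therefore

$$\mathbb E\|a_{u_T}-a_{u_0}\|^2=2\,\mathbb E\sum_{k=1}^Kt_k^2(1-\rho_k^d)\ge\frac{\|b\|^2\,\mathbb Ed}2\ge\frac{K^2R^2}{18}.$$

By Lemma 4.3, the square root of the left side of (15) is at least $KR/\sqrt{18}-14R$. Hence some pair of neighbours satisfies $\|s_u-s_{u'}\|\ge K/\sqrt{18}-14\ge K/10$. ■

**Proof of Theorem 4.1:** Take $K=\lfloor\log_4(D/(c\varepsilon))\rfloor\ge140$ and $h=c\varepsilon/(256c_1)$. On the polytope $h\mathcal C\subseteq\mathcal B(0,D)$, consider the mappings

$$x\mapsto\frac{256}cM_u(x-ha_u),\qquad u\in\mathcal U.$$

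They are monotone and have Lipschitz constant at most $768/c\le L$. By Lemma 4.3, they satisfy (c) with modulus $c$. By Lemma 4.4, neighbouring mappings differ by at most $\varepsilon$. Their solution sets are $hS(f_u,\mathcal C)$. Lemma 4.5 therefore gives two neighbours whose selected solutions are at least $hK/10$ apart. ■

### 4.4. The optimal radius

**Theorem 4.2:** *Let $cL\ge768$ and $0<\alpha\le1/4$. There is $N_0=N_0(c,L,D,\sigma,\alpha)$ such that, for $N\ge N_0$,*

$$r_N^*\asymp c\sigma\,\log N\,\sqrt{\frac{\log(1/\alpha)}N}.\tag{16}$$

*The proximal solution attains this order. Moreover, for every selection rule and every $(1-\alpha)$ confidence region for it, of any shape, there is an affine SVIP on a polytope, with scalar Gaussian $\xi$, on which the region has diameter of at least this order with probability at least $1/4$.*

**Proof:** For large $N$, Theorem 3.2 applies with $K\lesssim\log N$, $q\lesssim\log(1/\alpha)$ and $m\ge N/(2qK)$. Its radius satisfies

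$$6\delta_N\lesssim c\sigma\log N\sqrt{\frac{\log(1/\alpha)}N}+\frac{\beta D\log N\log(1/\alpha)}N,$$

and the first term dominates for large $N$.

For the lower bound, apply Theorem 4.1 with $\varepsilon=\varepsilon_N$, and then Lemma 2.1. We have $z_\alpha\gtrsim\sqrt{\log(1/\alpha)}$ for $\alpha\le1/4$, and $\log(D/(c\varepsilon_N))\ge\frac14\log N$ for large $N$. This gives the assertion on diameters and the lower bound in (16). ■

The hard instances are easy for the error bound approach of [6]. For the SVIPs of Lemma 2.1 that satisfy (c), every SAA solution $x_N$ obeys

$$\operatorname{dist}(x_N,S)\le c\|f(x_N)-f_N(x_N)\|\le c\varepsilon_N\Big|\frac1N\sum_j\xi_j-\mathbb E\xi\Big|.$$

So $\mathcal B(x_N,c\sigma z_{\alpha/2}/\sqrt N)$ satisfies (2). On these instances, the factor $\log N$ comes entirely from designating the solution in advance.

## 5. Summary

For monotone Lipschitz SVIPs with a global error bound and bounded variance, a ball with radius of order $N^{-1/2}$ can be made to contain some solution. When $cL\ge768$, covering a designated solution uniformly in the dimension requires order $\log N/\sqrt N$, and the proximal solution attains it. The underlying deterministic result is that $\varepsilon\log(1/\varepsilon)$ is the optimal dimension-free modulus of continuity for selecting a solution in this class.

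The lower bound has two restrictions. It uses dimensions that grow very rapidly with $N$, and we do not determine the optimal radius for fixed $n$. Some growth is necessary in Theorem 4.1, because on a compact feasible set the Steiner point of $S$ moves by only $O(c\varepsilon\sqrt n)$. The bound also concerns rules that depend on $(f,\mathcal C)$, and does not address targets that depend on further features of the noise distribution.
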